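# Confederated Learning Beyond Convex Local Losses: Uploading the Whole Matrix Is Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** In confederated learning (CFL), networked edge servers train a model with a large population of users, and the uplink from users to servers is the scarce resource. Random scheduling, event-triggered uploading and local computation have all been proposed to relieve it. We ask how much any such technique can save when $N$ users learn a $d$-dimensional model. For least squares, $\tilde O(Nd+d^2)$ bits are known to suffice. We show that this saving disappears for strongly convex–concave minimax problems, and for strongly convex minimization with nonconvex local losses. For quadratic problems of either kind with $N\ge d^6$ and condition number $N$, constant relative accuracy with failure probability $1/N$ costs $\Theta(Nd^2\log N)$ uplink bits. This is the cost of having every user upload its whole $d\times d$ matrix. The same bound holds for estimating the top eigenvalue of a distributed covariance matrix to within $1/N$. For minimax problems, $\Omega(Nd^2/\log^2 d)$ bits are needed as soon as $N\ge d\,\mathrm{polylog}\,d$. The bounds hold for all randomized algorithms, even when computation, the downlink and all communication among servers are free.

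## I. Introduction

Federated learning trains a model while the data remain on the users' devices. Since one server can reach only a limited number of devices, Wang, Fang, Li, Yuan and Ling [1] introduced confederated learning (CFL), in which several edge servers (ESs) each serve their own users and cooperate over a graph. They identified user-to-ES (U2E) traffic as the bottleneck. Their ADMM algorithm addresses it by scheduling users at random and letting them solve local subproblems. Wang, Fang, Li and Eldar [2] later let each user decide when to upload, in the spirit of lazy aggregation [3]. They assume a strongly convex global loss and smooth local losses. Both works raise the question of how little uplink traffic is possible in principle.

For convex quadratic local losses, large savings are possible. A user could describe its loss with about $d^2$ numbers, or answer about $d$ gradient queries, and either choice costs about $Nd^2$ numbers in total. Ghadiri et al. [4] showed that $\tilde O(Nd+d^2)$ bits suffice for high-accuracy least squares. When $N\ge d$, an average user therefore sends only polylogarithmically many vectors. Splitting methods such as ADMM extend to convex–concave problems, so one might hope for the same saving there, and in the setting of [2].

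Existing lower bounds do not decide this. Some restrict the algorithm to span operations [5] or matrix–vector products [6], [7], and so do not cover general encodings. Among bounds on bits, those of Tsitsiklis and Luo [8] and Korhonen and Alistarh [9] give a logarithmic number of bits per coordinate and user. Bounds quadratic in $d$ are known for exact linear systems [10] and for linear algebra over finite fields [11]. The closest result is an $\Omega(Nd^2)$ bound of Li, Lin and Woodruff [12] for regression with additively shared data in the point-to-point model. It concerns multiplicative approximation of the residual, which for a consistent system demands the exact solution. To our knowledge, no bound beyond $\tilde\Omega(Nd)$ was known for $N\ge d$ users at polynomial condition number and polynomial accuracy.

In this paper, we prove that the naive cost $Nd^2$ is unavoidable for minimax problems and for minimization with nonconvex local losses. With polynomially many users, the bound is tight up to a constant factor, including the number of bits per entry. For minimax problems it remains tight up to logarithms down to nearly $d$ users.

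Both proofs start from one observation. A solver lets the servers certify that the average matrix is not nearly singular. With many users, the inputs consistent with a transcript can be explored in small steps, by changing one user's data at a time. These steps rarely cross the set of singular matrices, so the transcript essentially determines the number of positive eigenvalues. We show that this is expensive.

Several ingredients are borrowed. Testing the smallest eigenvalue with a solver follows [6]. The rectangle method is classical [13], as are exchangeable pairs [14]. One step in the second proof is a multi-user form of the correlation bound of Hadar et al. [15]. That many players make protocols for sums more rigid is also a theme of [16].

Section II collects the tools, and Section III specifies the model. Section IV gives the baseline algorithm. The lower bounds are stated in Section V and proved in Sections VI and VII. Section VIII concludes.

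## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Spaces of matrices carry the Frobenius inner product. Logarithms and entropies are natural unless marked otherwise. The letters $c,C$ denote positive universal constants.

### A. Standard Inequalities

A random vector $X\in\mathbb R^m$ with covariance $\Sigma$ has differential entropy

$$h(X)\le \tfrac12\log\det(2\pi e\Sigma)\le \tfrac m2\log\big(2\pi e\operatorname{tr}\Sigma/m\big).\tag{1}$$

Let $F$ be a function of independent variables $X_1,\dots,X_N$, and let $F_u$ be any function of the variables other than $X_u$. The Efron–Stein inequality [17] gives

$$\operatorname{Var}F\le\sum_u\mathbb E(F-F_u)^2.\tag{2}$$

If $k$ independent trials each err with probability at most $p\le 1/2$, the Chernoff bound gives

$$\Pr(\text{at least half err})\le\big(4p(1-p)\big)^{k/2}.\tag{3}$$

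If $v$ is a unit vector and $b$ is uniform on the unit sphere of $\mathbb R^d$, then

$$\Pr(|\langle v,b\rangle|\le t)\le t\sqrt d.\tag{4}$$

### B. Properties of Gaussian Matrices

These facts are needed only for Theorem 2. A GUE matrix $A$ is a standard Gaussian vector in the $n^2$-dimensional real space of $n\times n$ Hermitian matrices. Let $p_n$ be its mean eigenvalue density, so that $\int p_n=n$. Let $\Phi(A)$ be the number of eigenvalues greater than $\sqrt n$.

- **(G1)** $p_n(t\sqrt n)/\sqrt n\to\sqrt{4-t^2}/(2\pi)$ uniformly for $t\in[1/2,3/2]$ [18].
- **(G2)** $\operatorname{Var}\Phi(A)=\big(\frac1{2\pi^2}+o(1)\big)\log n$ [19].
- **(G3)** $\Pr(\|A\|>3\sqrt n)\le Ce^{-cn}$ [20].
- **(G4)** For $g\ge0$, $\mathbb E\prod_j(1+g(\lambda_j(A)))\le\exp\int g\,p_n$.

Fact (G4) follows by expanding the product. The eigenvalues form a determinantal process [20], and Hadamard's inequality bounds each correlation function by the product of the densities.

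## III. Confederated Learning

### A. CFL Framework

There are $l$ ESs and $N$ users, and each user is attached to one ES. Only users hold data. We make ES-to-ES (E2E) and downlink communication free, so everyone may be assumed to see every upload. This can only help an algorithm, and it makes our bounds valid for every server graph.

### B. Problem Formulation

User $u$ holds a matrix $H_u\in\mathbb R^{d\times d}$ with $\|H_u\|\le1$. A vector $b\in\mathbb R^d$ and a number $\kappa\ge1$ are public. Put $H=\frac1N\sum_uH_u$ and $\mu=1/\kappa$.

**(P1) Minimax learning.** Find the saddle point $z^*=(x^*,y^*)$ of the average of the functions

$$\phi_u(x,y)=\tfrac\mu2\|x\|^2+y^T(H_ux-b)-\tfrac\mu2\|y\|^2 .$$

Each $\phi_u$ is strongly convex in $x$ and strongly concave in $y$. For symmetric $H$, solving the optimality conditions gives

$$\|z^*\|^2=b^T(H^2+\mu^2I)^{-1}b.\tag{5}$$

**(P2) Minimization with smooth local losses.** The $H_u$ are symmetric and $H\succeq\mu I$. Find the minimizer $z^*=H^{-1}b$ of the average of $f_u(x)=\frac12x^TH_ux-b^Tx$.

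**(P3) Top eigenvalue.** The $H_u$ are positive semidefinite. Estimate $\lambda_{\max}(H)$.

For (P1) and (P2), a *$\delta$-solver* is an algorithm that, on every instance, returns $\hat z$ with $\|\hat z-z^*\|\le\frac12\|z^*\|$ with probability at least $1-\delta$. For (P3), it must achieve additive error at most $1/N$ with that probability.

### C. Uplink Cost and User Scheduling

Let $\omega$ collect all random coins, which we may treat as public. In each time slot, each user decides whether to upload, and what, from its own data, $\omega$ and the earlier uploads. These decisions may be arbitrary measurable functions. The *transcript* $\Pi$ records who uploaded what and when. The output is a function of $(\omega,\Pi)$ and the public data.

An algorithm has *uplink cost* $B$ if its transcripts have a prefix-free binary encoding of expected length at most $B$ on every instance. The encoding may depend on $\omega$ and the public data.

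When the schedule is random or chosen by the ESs, this is the usual payload count. When users trigger their own uploads during $J$ slots, it suffices to add $O(\log(NJ))$ bits per upload for the sender and the slot. Some such charge is necessary, since timing alone can carry information.

**Lemma 1.** *For fixed $\omega$ and public data, the instances producing a given transcript are exactly those in a product set $R_1\times\dots\times R_N$.*

*Proof.* Let $R_u$ consist of the data with which user $u$, shown the recorded history, acts as recorded in every slot. The claim follows by induction on the slots. ∎

## IV. The One-Shot Algorithm

Fix $\epsilon\le1/2$. Each user rounds the entries of $H_u$ to multiples of $\epsilon/(\kappa d)$ and uploads them. The ESs average the matrices and solve the resulting problem.

The average is perturbed by at most $\epsilon/(2\kappa)$ in operator norm. Both (P1) and (P2) are linear systems whose matrix has an inverse of norm at most $\kappa$. The perturbed inverse thus has norm at most $2\kappa$, and $\|\hat z-z^*\|\le\epsilon\|z^*\|$. The algorithm never fails, and its cost is

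$$O\big(Nd^2\log(\kappa d/\epsilon)\big).\tag{6}$$

Rounding to multiples of $1/(Nd)$ similarly solves (P3) at cost $O(Nd^2\log(Nd))$.

## V. Lower Bounds

**Theorem 1.** *There are universal constants $c>0$ and $N_0$ with the following property. Let $N\ge\max\{N_0,d^6\}$, $\kappa\ge N$ and $1/N\le\delta\le1/3$. Every $\delta$-solver for (P1), (P2) or (P3) has uplink cost*

$$B\ge c\,Nd^2\log(1/\delta).$$

**Theorem 2.** *There are universal constants $c,C>0$ and $d_0$ with the following property. Let $d\ge d_0$, $Cd\log^7d\le N\le d^6$ and $\kappa\ge C\sqrt N\,d\log^2d$. Every $\frac13$-solver for (P1) has uplink cost*

$$B\ge c\,Nd^2/\log^2d .$$

### A. Discussions

*Tightness.* Take $\delta=1/N$ and $N\le\kappa\le N^{O(1)}$ in Theorem 1. By Section IV, the optimal cost of all three problems is $\Theta(Nd^2\log N)$. Guarantees in expectation are covered too, since $\mathbb E\|\hat z-z^*\|\le\epsilon\|z^*\|$ gives a $2\epsilon$-solver by Markov's inequality.

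*Scheduling.* In the same regime, suppose that an upload is a vector of $O(d\log N)$ bits. Every algorithm then needs $\Omega(Nd)$ uploads in the worst case. Activating users with probability $\alpha$, as in [1], requires $\Omega(d/\alpha)$ iterations. No triggering rule, compressor or local solver beats the one-shot algorithm by more than a constant factor.

*Local convexity.* When each user holds its own rows of a least-squares problem, $\tilde O(Nd+d^2)$ bits suffice at polynomial precision and conditioning [4, Theorem 1.8]. Our theorems separate that problem from (P1) and (P2) by a factor of $d$, up to logarithms. All three amount to solving a linear system whose matrix is a sum over users.

*The condition number.* Accelerated variance reduction solves (P1) with $\tilde O(N+\sqrt N\kappa)$ evaluations of local gradients [21]. This reaches $Nd$ at $\kappa\approx\sqrt N\,d$, which is where Theorem 2 begins, up to logarithms.

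*E2E traffic.* Let the ESs have equally many users, give all users of an ES the same matrix, and reveal it to that ES. The ESs now play the role of users. Both theorems therefore bound E2E traffic, with $l$ in place of $N$. It does not matter that the output may depend on one ES's data, because the proofs use only one bit of each output, which that ES can announce.

*Scope.* We do not obtain a quadratic bound for fewer than $d\,\mathrm{polylog}\,d$ users. For (P2) and (P3) we need $N\ge d^6$. The constants are large and have not been optimized.

## VI. Proof of Theorem 1

Part I defines a hard distribution and shows that product sets which avoid its boundary are tiny. Part II turns a solver into a test for that boundary. Part III counts transcripts. Throughout, $N$ is sufficiently large.

### A. Part I

Let $m=d(d+1)/2$, and let $\mathbb B$ be the set of symmetric $d\times d$ matrices of operator norm at most one. Let $P_0$ be the uniform distribution of $X=(X_1,\dots,X_N)$ on $\mathbb B^N$. Put

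$$S=\sum_uX_u,\qquad \rho=N^{11/24},\qquad\gamma=\frac{\rho}{10m},$$

and define

$$\mathcal K=\{\|S\|\le\rho\},\quad \mathcal I=\{\|S\|\le\rho-\gamma\},\quad \mathcal L=\{\rho-2<\|S\|\le\rho\}.$$

We call $\mathcal I$ the interior and $\mathcal L$ the boundary layer. The hard distribution is $P=P_0(\cdot\mid\mathcal K)$.

Under $P_0$, the density $g$ of $S$ is even. It is also log-concave, being a convolution of log-concave densities. Hence $g(\theta S)\ge g(S)$ for $\theta\in[0,1]$, and a change of variables gives

$$P_0(\|S\|\le\theta t)\ge\theta^mP_0(\|S\|\le t).$$

Apply this first with $t=N$, $\theta=\rho/N$, and then with $t=\rho$, $\theta=1-\frac1{10m}$. We obtain

$$P_0(\mathcal K)\ge N^{-m},\qquad P(\mathcal I)\ge0.9.\tag{7}$$

**Lemma 2.** *Let $R=R_1\times\dots\times R_N\subseteq\mathbb B^N$ satisfy $P(R)>0$ and $P(\mathcal L\mid R)\le\rho/N$. Then*

$$P(R)\le N^m\big(5600\,N^{-1/12}\big)^{mN/2}.$$

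*Proof.* Draw $X$ uniformly from $R$, without conditioning on $\mathcal K$, so that its components are independent. Let $\sigma_u^2=\mathbb E\|X_u-\mathbb EX_u\|_F^2$, and let $\bar\sigma^2$ be the average of the $\sigma_u^2$. Choose a uniform index $U$, and draw a fresh $X'_U$ uniformly from $R_U$. Set

$$\Delta=X'_U-X_U,\qquad S'=S+\Delta .$$

The pair $(S,S')$ is exchangeable.

Let $M=\mathbb E[S\mid\mathcal K]$ and

$$\Gamma=\|S'-M\|_F^2-\|S-M\|_F^2=2\langle S-M,\Delta\rangle+\|\Delta\|_F^2 .$$

Exchanging $S$ and $S'$ changes the sign of $\Gamma$. So $\Gamma$ integrates to zero over the event that both have norm at most $\rho$. Therefore

$$\mathbb E[\Gamma\mid\mathcal K]=\mathbb E\big[\Gamma\,\mathbf 1\{\|S'\|>\rho\}\mid\mathcal K\big].\tag{8}$$

To bound the left side, note that $\mathbb E[\Delta\mid X]=(\mathbb ES-S)/N$ and $\mathbb E[\|\Delta\|_F^2\mid X]\ge\bar\sigma^2$. Since $\mathbb E[S-M\mid\mathcal K]=0$,

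$$\mathbb E[\Gamma\mid\mathcal K]\ge\bar\sigma^2-\frac2N\,\mathbb E\big[\|S-M\|_F^2\mid\mathcal K\big]\ge\bar\sigma^2-\frac{2d\rho^2}N.\tag{9}$$

The last step bounds the variance by the second moment and uses $\|S\|_F^2\le d\rho^2$ on $\mathcal K$.

For the right side, $\|\Delta\|\le2$, so $\|S\|\le\rho<\|S'\|$ implies $X\in\mathcal L$. On $\mathcal K$ we have $\|S-M\|_F\le2\rho\sqrt d$ and $\|\Delta\|_F\le2\sqrt d$. Thus $\Gamma\le8d\rho+4d\le12d\rho$. The law of $X$ given $\mathcal K$ is $P(\cdot\mid R)$, so the right side of (8) is at most $12d\rho^2/N$. With (9), this gives

$$\bar\sigma^2\le14d\rho^2/N=14d\,N^{-1/12}.\tag{10}$$

Appendix A shows that small variance forces small volume:

$$\operatorname{vol}(R_u)/\operatorname{vol}(\mathbb B)\le\big(400\,\sigma_u^2/d\big)^{m/2}.\tag{11}$$

Multiplying over $u$ and using the arithmetic–geometric mean inequality with (10), we get $P_0(R)\le(5600N^{-1/12})^{mN/2}$. Finally, $P(R)\le P_0(R)/P_0(\mathcal K)$, and (7) completes the proof. ∎

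### B. Part II

**Lemma 3.** *A $\delta$-solver of cost $B$ yields a test of expected cost at most $2kB$ on $\mathcal K$, where $k\le C\log N/\log(1/\delta)$. The test accepts each $X\in\mathcal I$ with probability at least $1-2/N$, and each $X\in\mathcal L$ with probability at most $1/N$.*

*Proof.* We first define a *trial* with sign $s\in\{\pm1\}$.

For (P1), user $u$ forms $H_u=\frac14(\frac\rho NI-sX_u)$. For (P2), it adds $\mu I$ to this matrix. On $\mathcal K$, the matrix $\bar H=(\rho I-sS)/(4N)$ is positive semidefinite and $\|H_u\|\le1$, so the instance is valid. The ESs draw $b$ uniformly from the unit sphere and run the solver. The trial *passes* if $\|\hat z\|\le6N/\gamma$.

Let $\lambda$ be the least eigenvalue of $\bar H$, with unit eigenvector $v$. By (5) for (P1), and directly for (P2),

$$\frac{|\langle v,b\rangle|}{\lambda+\mu}\le\|z^*\|\le\frac1\lambda .$$

If $X\in\mathcal I$, then $\lambda\ge\gamma/(4N)$ for both signs. The trial then passes whenever the solver succeeds.

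If $X\in\mathcal L$, then $\lambda+\mu\le3/(2N)$ for at least one sign. For that sign, a successful run has $\|\hat z\|\ge\frac N3|\langle v,b\rangle|$. It can pass only if $|\langle v,b\rangle|\le18/\gamma$. By (4), $m\le d^2$ and $d\le N^{1/6}$, the trial passes with probability at most

$$\delta+18\sqrt d/\gamma\le\delta+180N^{-1/24}=:\delta'.$$

For (P3), use $H_u=\frac12(I+sX_u)$. A successful run estimates $\lambda_{\max}(sS)$ to within $2$. Let the trial pass if this estimate is at most $\rho-4$. Since $\gamma\ge N^{1/8}/10\ge6$, the same two conclusions hold.

For large $N$ we have $\delta'\le0.4$. Since $\delta\ge1/N$, we also have $\delta'\le181\delta^{1/24}$. Hence

$$4\delta'(1-\delta')\le\min\{0.96,\;724\,\delta^{1/24}\}\le\delta^{c_1}$$

for a universal $c_1>0$. Run $k=\lceil2\log N/(c_1\log(1/\delta))\rceil$ independent trials for each sign. Accept if, for both signs, more than half pass. By (3), each relevant majority errs with probability at most $1/N$. ∎

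### C. Part III

Run the test on $X\sim P$. Let $\omega$ include the vectors $b$, and let $\Pi$ be the concatenated transcript, whose encoding is again prefix-free. Put $q=\Pr(\mathcal L\mid\omega,\Pi)$.

By (7) and Lemma 3, the test accepts with probability at least $0.8$, and $\mathbb E[q\,\mathbf 1_{\rm accept}]\le1/N$. Markov's inequality gives

$$\Pr(\text{accept and }q>\rho/N)\le1/\rho\le0.1,\qquad\Pr(\text{length of }\Pi>20kB)\le0.1 .$$

So for some $\omega$, the transcripts with $q\le\rho/N$ and length at most $20kB$ have total probability at least $0.6$. There are at most $2^{20kB}$ of them. By Lemma 1, each one of positive probability corresponds to a product set to which Lemma 2 applies. Thus

$$0.6\le2^{20kB}N^m\big(5600N^{-1/12}\big)^{mN/2}.$$

For large $N$ this gives $kB\ge c\,mN\log N$. Substituting $m\ge d^2/2$ and the bound on $k$ proves Theorem 1. ∎

## VII. Proof of Theorem 2

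Theorem 1 needs many users because eigenvalues crowd the boundary of $\mathcal K$. We now work in the bulk of the spectrum, where the gaps are wider. Part I builds a test for a spectral gap. Part II shows that an accepting transcript determines an eigenvalue count. Part III shows that this count cannot be determined cheaply.

Let $n=\lfloor d/2\rfloor$ and $\ell=\log n$. Let $X_1,\dots,X_N$ be independent $n\times n$ GUE matrices. Then $A=N^{-1/2}\sum_uX_u$ is also GUE. Put

$$D=A-\sqrt n\,I,\qquad a=10^{-9},\qquad r=\frac{a}{\sqrt n\,\ell^2},\qquad\eta=\frac r{1000}.$$

Let $\operatorname{gap}(D)$ be the least absolute value of an eigenvalue of $D$. Throughout, $n$ is sufficiently large.

### A. Part I

User $u$ forms

$$H_u=\frac{X_u\mathbf 1\{\|X_u\|\le3\sqrt n\}-\sqrt{n/N}\,I}{4\sqrt n},$$

which has norm at most one. The ESs draw a standard complex Gaussian vector $b$. Identifying $\mathbb C^n$ with $\mathbb R^{2n}$, and padding with zeros if $d$ is odd, gives an instance of (P1) with symmetric matrices.

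By (G3) and $N\le d^6$, no user truncates its matrix, except with probability $n^{-10}$. In the absence of truncation, $H=D/(4\sqrt{nN})$. By (5),

$$\nu^2:=\frac{\|z^*\|^2}{16nN}=b^*(D^2+\tilde\mu^2I)^{-1}b,\qquad\tilde\mu=\frac{4\sqrt{nN}}\kappa\le\eta,$$

where the inequality uses the assumption on $\kappa$. There are two cases of interest.

- If $\operatorname{tr}D^{-2}\le r^{-2}$, then $\nu\le10/r$ with probability at least $0.99$ over $b$, by Markov's inequality.
- If $\operatorname{gap}(D)\le\eta$, then $\nu^2\ge|v^*b|^2/(2\eta^2)$ for a unit eigenvector $v$. As $|v^*b|^2$ is exponential with mean one, $\nu\ge70/r$ with probability at least $0.99$.

A successful run estimates $\nu$ with relative error at most $1/2$. Run the solver $k=O(\ell)$ times with fresh $b$, and accept if most estimates are below $20/r$. By (3), the test errs with probability at most $n^{-10}$ in either case.

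The first case is typical. By (G1), $\Pr(\operatorname{gap}(D)\le r)\le2r\sqrt n$. The eigenvalues of $D$ outside $[-r,r]$ contribute at most $2\sqrt n/r+4$ to $\operatorname{tr}D^{-2}$ in expectation. So $\Pr(\operatorname{tr}D^{-2}>r^{-2})\le4r\sqrt n+4r^2\le5a/\ell^2$. Altogether,

$$\Pr(\text{reject})\le6a/\ell^2,\qquad\Pr(\text{accept},\ \operatorname{gap}(D)\le\eta)\le2n^{-10}.\tag{12}$$

### B. Part II

Let $W=(\omega,\Pi)$ describe all $k$ runs, including the vectors $b$. By Lemma 1, the $X_u$ remain independent given $W$.

Define

$$A^{(u)}=\frac N{N-1}\Big(A-\frac{X_u}{\sqrt N}\Big),$$

which does not depend on $X_u$. A covariance calculation shows that $A^{(u)}=A-G/\sqrt{N-1}$, where $G$ is GUE and independent of $A$. Appendix B proves that

$$\Pr\big(\operatorname{gap}(D)>\eta,\ \Phi(A^{(u)})\ne\Phi(A)\big)\le n^{-10}.\tag{13}$$

Write $\Phi=\Phi(A)$. Apply (2) conditionally on $W$, with $F_u=\Phi(A^{(u)})$. Both counts lie in $[0,n]$, and acceptance is determined by $W$. By (12) and (13),

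$$\mathbb E\big[\operatorname{Var}(\Phi\mid W)\,\mathbf 1_{\rm accept}\big]\le Nn^2\cdot3n^{-10}=o(1).\tag{14}$$

### C. Part III

Consider the statistic

$$Y=\frac1{n\sqrt{\binom N2}}\sum_{u<v}\langle X_u,X_v\rangle .$$

It has mean zero and variance one. It is a quadratic polynomial in Gaussian variables, so hypercontractivity gives $(\mathbb EY^4)^{1/4}\le3$ [22].

*1) The count is correlated with $Y$.* Gaussian conditioning gives $\mathbb E[\langle X_u,X_v\rangle\mid A]=(\|A\|_F^2-n^2)/N$ for $u\ne v$. Differentiating the density of $tA$ at $t=1$ gives

$$\mathbb E\big[\Phi\cdot(\|A\|_F^2-n^2)\big]=\frac{d}{dt}\Big|_{t=1}\int_{\sqrt n/t}^\infty p_n=\sqrt n\,p_n(\sqrt n).$$

By (G1),

$$\mathbb E[\Phi Y]=\sqrt{\frac{N-1}{2N}}\;\frac{p_n(\sqrt n)}{\sqrt n}\ge\frac18.\tag{15}$$

*2) A short transcript says little about $Y$.* Let $\Sigma_u$ be the $n^2\times n^2$ covariance of $X_u$ given $W$. Center each $X_u$ at its conditional mean and expand $Y$. By conditional independence, the terms involving two centered matrices are orthogonal to each other and to all remaining terms. Hence

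$$\operatorname{Var}(Y\mid W)\ge\frac1{\binom N2}\sum_{u<v}\frac{\operatorname{tr}(\Sigma_u\Sigma_v)}{n^2}\ge\frac1{\binom N2}\sum_{u<v}(\det\Sigma_u\det\Sigma_v)^{1/n^2}.$$

The second step applies the arithmetic–geometric mean inequality to the eigenvalues of $\Sigma_u^{1/2}\Sigma_v\Sigma_u^{1/2}$.

By (1), $\mathbb E\log\det\Sigma_u\ge-2I(X_u;W)$. The $X_u$ are independent of each other and of $\omega$, so

$$\sum_uI(X_u;W)\le I(X_1,\dots,X_N;\Pi\mid\omega)\le kB.$$

Jensen's inequality now yields $\mathbb E\operatorname{Var}(Y\mid W)\ge\exp(-4kB/(Nn^2))$. By the law of total variance,

$$\mathbb E\big(\mathbb E[Y\mid W]\big)^2\le\frac{4kB}{Nn^2}.\tag{16}$$

*3) Combining.* Let $\Psi=\mathbb E[\Phi\mid W]$. Since $\mathbb EY=0$,

$$\mathbb E[\Phi Y]=\mathbb E\big[(\Psi-\mathbb E\Phi)\,\mathbb E[Y\mid W]\big]+\mathbb E[(\Phi-\Psi)Y\mathbf 1_{\rm accept}]+\mathbb E[(\Phi-\Psi)Y\mathbf 1_{\rm reject}].$$

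By (G2), $\operatorname{Var}\Phi\le\ell$. The Cauchy–Schwarz inequality bounds the first term by $\sqrt{4kB\ell/(Nn^2)}$, using (16), and the second by $o(1)$, using (14). Hölder's inequality and (12) bound the third by

$$\sqrt\ell\cdot3\cdot(6a/\ell^2)^{1/4}\le1/32 .$$

Comparison with (15) gives $4kB\ell/(Nn^2)\ge1/256$. Since $k=O(\ell)$, Theorem 2 follows. ∎

## VIII. Conclusions

We determined the worst-case uplink cost of confederated minimax learning, of minimization with nonconvex local losses, and of top-eigenvalue estimation, for quadratic problems with many users. At polynomial conditioning and confidence, uploading every local matrix is optimal up to a constant factor. For minimax problems it is optimal up to logarithms with nearly $d$ users. The factor-$d$ saving available for least squares thus depends on minimizing a sum of individually convex losses. It would be interesting to know whether Theorem 1 holds with a number of users linear in $d$.

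## Appendix A: Proving (11)

A standard Gaussian symmetric matrix can be written as $G=(Z+Z^T)/2$, where $Z$ has independent $\mathcal N(0,1)$ entries. The standard bound $\mathbb E\|Z\|\le2\sqrt d$ and Markov's inequality give $\Pr(G\in4\sqrt d\,\mathbb B)\ge1/2$. The density of $G$ is at most $(2\pi)^{-m/2}$, so

$$\operatorname{vol}(\mathbb B)\ge\frac12\Big(\frac{\pi}{8d}\Big)^{m/2}\ge\Big(\frac{\pi}{32d}\Big)^{m/2}.$$

The uniform distribution on $R_u$ has entropy $\log\operatorname{vol}(R_u)$. Hence (1) gives $\operatorname{vol}(R_u)\le(2\pi e\sigma_u^2/m)^{m/2}$. Dividing, and using $m\ge d^2/2$ and $128e<400$, proves (11).

## Appendix B: Proving (13)

Let $w(t)=\min\{1,\eta/|t-\sqrt n|\}$. Use (G1) on $|t-\sqrt n|\le\sqrt n/2$, and $\int p_n=n$ elsewhere, to get

$$\int w\,p_n\le2\eta\sqrt n\,\big(2+\log(\sqrt n/\eta)\big)\le1 .$$

Since $e^w-1\le2w$, (G4) gives $\mathbb E\exp\sum_jw(\lambda_j(A))\le e^2$. Thus $\sum_jw(\lambda_j(A))\le11\ell$, except with probability $e^2n^{-11}$. When $\operatorname{gap}(D)>\eta$, this inequality reads $\operatorname{tr}|D|^{-1}\le11\ell/\eta$.

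The matrix $G$ is independent of $A$ and unitarily invariant. In an eigenbasis of $A$, all its entries have modulus at most $6\sqrt\ell$, except with probability $2n^{-16}$. On these events, the matrix

$$E=\frac{|D|^{-1/2}\,G\,|D|^{-1/2}}{\sqrt{N-1}}$$

satisfies

$$\|E\|\le\|E\|_F\le\frac{6\sqrt\ell\;\operatorname{tr}|D|^{-1}}{\sqrt{N-1}}\le\frac{66\,\ell^{3/2}}{\eta\sqrt{N-1}}<1.$$

The last step uses $N\ge Cd\log^7d$. Finally,

$$A^{(u)}-\sqrt n\,I=|D|^{1/2}\big(\operatorname{sgn}(D)-E\big)|D|^{1/2}.$$

Since $\|E\|<1$, the middle factor has as many positive eigenvalues as $D$. Sylvester's law of inertia gives $\Phi(A^{(u)})=\Phi(A)$, which proves (13).

## References

[1] B. Wang, J. Fang, H. Li, X. Yuan, and Q. Ling, "Confederated learning: Federated learning with decentralized edge servers," arXiv:2205.14905, 2022.

[2] B. Wang, J. Fang, H. Li, and Y. C. Eldar, "Communication efficient confederated learning: An event-triggered SAGA approach," arXiv:2402.18018, 2024.

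[3] T. Chen, G. B. Giannakis, T. Sun, and W. Yin, "LAG: Lazily aggregated gradient for communication-efficient distributed learning," *NeurIPS*, 2018.

[4] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye, "Improving the bit complexity of communication for distributed convex optimization," *STOC*, 2024; arXiv:2403.19146.

[5] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," *NeurIPS*, 2015.

[6] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, "The gradient complexity of linear regression," *COLT*, 2020.

[7] M. Dereziński, E. N. Epperly, and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842, 2026.

[8] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *J. Complexity*, 1987.

[9] J. H. Korhonen and D. Alistarh, "Towards tight communication lower bounds for distributed optimisation," *NeurIPS*, 2021.

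[10] S. S. Vempala, R. Wang, and D. P. Woodruff, "The communication complexity of optimization," *SODA*, 2020.

[11] Y. Li, X. Sun, C. Wang, and D. P. Woodruff, "On the communication complexity of linear algebraic problems in the message passing model," *DISC*, 2014.

[12] Y. Li, H. Lin, and D. P. Woodruff, "$\ell_p$-regression in the arbitrary partition model of communication," *COLT*, 2023.

[13] E. Kushilevitz and N. Nisan, *Communication Complexity*. Cambridge Univ. Press, 1997.

[14] C. Stein, *Approximate Computation of Expectations*. IMS, 1986.

[15] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," *STOC*, 2019.

[16] K. Hosseini, S. Lovett, and G. Yaroslavtsev, "Optimality of linear sketching under modular updates," *CCC*, 2019.

[17] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

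[18] F. Götze and A. Tikhomirov, "The rate of convergence for spectra of GUE and LUE matrix ensembles," *Cent. Eur. J. Math.*, 2005.

[19] J. Gustavsson, "Gaussian fluctuations of eigenvalues in the GUE," *Ann. Inst. H. Poincaré Probab. Statist.*, 2005.

[20] G. W. Anderson, A. Guionnet, and O. Zeitouni, *An Introduction to Random Matrices*. Cambridge Univ. Press, 2010.

[21] P. Balamurugan and F. Bach, "Stochastic variance reduction methods for saddle-point problems," *NeurIPS*, 2016.

[22] S. Janson, *Gaussian Hilbert Spaces*. Cambridge Univ. Press, 1997.
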